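# The effect of the mean direction on estimating the shape of a circular conditional density

Claude

*Autonomous unpublished manuscript*

The shape of a circular conditional density is the density rotated to have mean direction zero. We study the minimax $L^2$ risk of estimating it at a fixed value of a $d$-dimensional covariate. The unknown mean direction has Hölder smoothness $\alpha>0$. The shape has Sobolev smoothness $\beta\ge1$ in the angle and Hölder smoothness $\gamma$ in the covariate. The mean resultant length is bounded away from zero, and the design density is bounded away from zero and infinity. For known smoothness and a known design density, we prove that the risk has order

$$\max\left\{n^{-1/(2+1/\beta+d/\gamma)},\; n^{-\alpha\beta/(2\alpha+d)},\; n^{-2/(2+d/(2\alpha)+d/\gamma)}\right\},$$

up to logarithmic factors in the middle term. The same holds for an unknown design density if $\alpha\le1$, $\alpha\ge d/4$ or $\beta\le2$, and hence whenever $d\le4$. This identifies the smoothness below which not knowing the mean direction slows down every estimator. With $\gamma=\infty$, the results also hold for the density of finite-variance errors in homoscedastic regression on the real line.

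**Keywords:** Circular data; cluster expansion; conditional densities; error density; minimax rates.

**AMS Subject Classification:** 62G07; 62G20; 62H11

## 1. Introduction

Angles are recorded from a conventional origin, so the features of their distribution that survive a rotation are of special interest. For wind direction given wind speed, say, these include the spread, the skewness and the spacing of the modes. They are all carried by the conditional density centred at its mean direction, which we call the *shape*.

Di Marzio, Fensore, Panzera and Taylor [1] argue that the whole conditional density is needed: a mean says little about a skewed or multimodal law, and circular quantiles depend on the origin. Adapting [2], they obtain a mean squared error of order $n^{-2/3}$ for twice differentiable densities. Minimax theory for euclidean conditional densities is given in [3] and [4]. In these works smoothness is imposed on the uncentred density, so a stable shape about an irregular mean direction counts as irregular. This suggests asking how well the shape can be estimated when the mean direction is poorly estimable.

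The usual approach is to fit the mean and then smooth the residuals; see [5] for conditional densities. If the shape does not depend on the covariate, as in the simulations of [1], it is the density of the regression error. Efromovich [6] showed that, for one covariate and a differentiable regression function, this density can be estimated as accurately as if the errors were observed. Györfi and Walk [7] reached a similar conclusion about the $L^1$ rate for twice differentiable densities, Lipschitz regression functions and $d\le3$. These are sufficient conditions. We know of no matching necessary condition, nor of the optimal rate when they fail. Such answers are available for the conditional variance: see [8] for fixed designs, and [9] and [10] for random ones.

Here we answer both questions for the entire shape, under the assumptions of Section 2.1. The rate is the largest of three terms. The first is the rate for a known mean direction. The third is, for $d=1$, the term found for the variance in [10]. The second is the regression rate raised to the power $\beta$, and it has no counterpart for the variance. It arises because the phase of an oscillation finer than the regression error cannot be recovered, however many regions of the covariate space are pooled.

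Phases that are invisible to low-order moments also occur in multireference alignment [11]. There the rotations are independent, whereas here they form a continuous field. We handle the resulting dependence by a cluster expansion of the likelihood, using a tool from statistical mechanics [12, 13]. For the upper bound, we show that three moments of the regression error are enough to correct the residual density, however smooth the shape is. Trigonometric identities give all three from single observations and pairs.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 evaluates them in some cases. The Appendix contains the proofs.

## 2. Residual-based estimators of the shape

### 2.1. *The model*

Let $(U_i,\Theta_i)$, $i=1,\dots,n$, be independent copies of $(U,\Theta)$, where $\Theta$ is an angle and $U\in I=[0,1]^d$. Coordinates of $U$ may be linear variables or rescaled angles; periodicity in them is not assumed. Write

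$$\mathrm E[e^{\mathrm i\Theta}\mid U=u]=r(u)e^{\mathrm i\mu(u)},\qquad f_{\Theta|U}(\theta\mid u)=g(\theta-\mu(u)\mid u).$$

Thus $\mu$ is the mean direction, $r$ is the mean resultant length and $g$ is the shape. Put $c_k(u)=\int e^{\mathrm ik\theta}g(\theta\mid u)\,\mathrm d\theta$, so that $c_1=r$.

For $s>0$, let $H(s,L)$ consist of the maps on $I$ whose partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. Fix $\alpha>0$, $\beta\ge1$, $\gamma\in(0,\infty]$, $L\ge1$ and $r_0\in(0,1/2)$. We assume that

*i)* the density of $U$ satisfies $1/L\le f_U\le L$, and $r\ge r_0$;

*ii)* $\mu:I\to\mathbb R$ belongs to $H(\alpha,L)$;

*iii)* $\sum_k|k|^{2\beta}|c_k(u)|^2\le L^2$ for every $u$;

*iv)* the $\ell^2$-valued map $u\mapsto c(u)=(c_k(u))_k$ belongs to $H(\gamma,L)$.

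When $\gamma=\infty$, assumption *iv)* means that $g$ does not depend on $u$, and $1/\gamma=0$.

Fix $u_0\in I$. For a given, known $f_U$, define

$$\mathcal R_n=\inf_{\hat g}\sup_{\mu,g}\left(\mathrm E\|\hat g-g(\cdot\mid u_0)\|_2^2\right)^{1/2}.$$

Let $\mathcal R_n^*\ge\mathcal R_n$ be the same quantity with the supremum taken also over $f_U$. We shall use the rates

$$A_n=n^{-1/(2+1/\beta+d/\gamma)},\qquad B_n=n^{-\alpha\beta/(2\alpha+d)},\qquad C_{n,\ell}=n^{-(\ell+1)/(2+d/\gamma+\ell d/(2\alpha))},$$

and $C_n=C_{n,1}$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,\gamma,d,L,r_0$, and $n$ is sufficiently large. The estimator may depend on these six parameters.

### 2.2. *The estimator*

If $\alpha>\gamma$, replace $\alpha$ by $\gamma$ and enlarge $L$ by a constant factor. Put $\ell=1$ if $f_U$ is known. Otherwise let $\ell$ be the dimension of the space of polynomials in $d$ variables of degree less than $\alpha$. With $\rho_0=(\log n/n)^{\alpha/(2\alpha+d)}$ and a large constant $C_0$, set

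$$\rho=C_0\rho_0,\quad \varepsilon=\max\{A_n,\rho^\beta,C_{n,\ell}\},\quad K=\lfloor\varepsilon^{-1/\beta}\rfloor,\quad b=\varepsilon^{1/\gamma},\quad q=\min\{\lceil\beta\rceil-1,3\}.$$

Take a cube $W\subset I$ of side $b$ containing $u_0$, with lower corner $u_*$. Divide it into cells of side $h$, the largest number at most $\min\{n^{-1/d},\varepsilon^{1/(2\alpha)}\}$ for which $b/h$ is an integer. Let $p(u)$ be the vector of monomials in $(u-u_*)/b$ of degree less than $\gamma$, with $p=1$ if $\gamma=\infty$. Put $P=pp^\top$, and let $\pi_W$ be the law of $U$ given $U\in W$. Split the data into three parts of size $\lfloor n/3\rfloor$.

**Step 1: a pilot.** Using the first part, fit $m=re^{\mathrm i\mu}$ to the responses $e^{\mathrm i\Theta_i}$ by least squares, with polynomials of degree less than $\alpha$ on cubes of side $\asymp\rho_0^{1/\alpha}$. Call the fit $\hat m$. Take a finite set of $\nu\in H(\alpha,L)$ such that the functions $e^{\mathrm i\nu}$ form a $\rho_0$-net, in the uniform norm, for all possible $e^{\mathrm i\mu}$. From this set, choose $\nu$ to minimize $\sup_u|\hat m-|\hat m|e^{\mathrm i\nu}|$.

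In the other two parts, form the residuals $R_i=\Theta_i-\nu(U_i)$. If $\Delta\in[-\pi,\pi)$ denotes $\mu-\nu$ modulo $2\pi$, then, given the pilot,

$$\mathrm E[e^{\mathrm ikR}\mid U=u]=c_k(u)e^{\mathrm ik\Delta(u)}.$$

For a probability measure $\pi$ on $W$, write

$$a_k(\pi)=\int p\,c_k\,e^{\mathrm ik\Delta}\,\mathrm d\pi,\qquad N_j(\pi)=\int P\Delta^j\,\mathrm d\pi .$$

The distortion caused by $\Delta$ will be removed by the matrix polynomial $\Lambda(k)=\sum_{j=0}^qk^j\Lambda_j$, where

$$\Lambda_0=N_0^{-1},\qquad \Lambda_j=-\sum_{l=1}^j\frac{\mathrm i^l}{l!}\Lambda_{j-l}N_lN_0^{-1}.\tag{1}$$

**Step 2: a space of bounded dimension.** From the second part, compute $\hat a_k=\sum_{U_i\in W}p(U_i)e^{\mathrm ikR_i}$. Let $\mathcal S\subset\mathbb C^{2K+1}$ be spanned by the sequences $(k^j\hat a_{k,l})_{|k|\le K}$, where $0\le j\le q$ and $l$ runs over the coordinates of $p$.

**Step 3: moments of the pilot error.** The third part provides a measure $\pi$, an average $\mathbb A$, a bilinear statistic $\mathbb B$ and an estimate $\hat r$. Below, $X_i$ and $Y_i$ are functions of $(U_i,\Theta_i)$.

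*Unknown design.* In every cell containing at least $\ell+1$ covariates, the first $\ell+1$ observations form a block. Choose a real unit vector $(v_i)$ on the block such that $\sum_i v_iF(U_i)=0$ for all polynomials $F$ of degree less than $\alpha$. Such contrasts are familiar from variance estimation [14]. If there are $M$ blocks, let $\pi$ give mass $v_i^2/M$ to $U_i$, and put

$$\mathbb A(X)=\frac1M\sum_{\text{blocks}}\sum_iv_i^2X_i,\qquad \mathbb B(X,Y)=-\frac1M\sum_{\text{blocks}}\sum_{i\ne j}v_iv_jX_iY_j .$$

Regress the $M$ responses $-\sum_{i\ne j}v_iv_j\cos(\Theta_i-\Theta_j)$ on the vectors $\bar p=\sum_iv_i^2p(U_i)$ by least squares. If $\hat\eta$ is the fitted coefficient vector, put $\hat r^2=p^\top\hat\eta$.

*Known design.* Let $\pi=\pi_W$ and use the $M$ observations with $U_i\in W$. Let $\Pi$ be the kernel of the $L^2(\pi)$ projection onto functions that are polynomials of degree at most $\deg p+\lceil\alpha\rceil-1$ on each cell. Following the estimation of quadratic functionals in [15], put

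$$\mathbb A(X)=\frac1M\sum_iX_i,\qquad \mathbb B(X,Y)=\frac1{M(M-1)}\sum_{i\ne j}\Pi(U_i,U_j)X_iY_j,$$

and $\hat r^2=p^\top N_0^{-1}\operatorname{Re}\mathbb B(pe^{\mathrm i\Theta},e^{-\mathrm i\Theta})$.

In both cases $N_0=N_0(\pi)$ is known, and we clip $\hat r^2$ to $[r_0^2,1]$. With $S=\sin R/\hat r(U)$ and $T=1-\cos R/\hat r(U)$, define

$$\hat N_1=\mathbb A(PS)+\tfrac13\mathbb B(PT,S),\qquad \hat N_2=2\mathbb A(PT),\qquad \hat N_3=2\mathbb B(PT,S).\tag{2}$$

Clip the entries of $\hat N_j$ to $[-\rho^j,\rho^j]$, and substitute in (1) to obtain $\hat\Lambda(k)$.

**Step 4: correction and projection.** Put

$$\tilde a_k=\mathbb A(pe^{\mathrm ikR}),\qquad \tilde c_k=p(u_0)^\top\hat\Lambda(k)\tilde a_k,\qquad |k|\le K,$$

and let $\hat c$ be the orthogonal projection of $\tilde c$ onto $\mathcal S$. The estimator $\hat g$ is the $L^2$ projection of $(2\pi)^{-1}\sum_{|k|\le K}\hat c_ke^{-\mathrm ik\theta}$ onto the closed convex set of densities satisfying the bound in *iii)*. If any step is undefined, let $\hat g$ be uniform.

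Projection onto $\mathcal S$ is a form of linear aggregation [16]. The blocks may be too few to estimate $2K+1$ coefficients, but they suffice for the bounded number of coordinates in $\mathcal S$.

## 3. Asymptotics

### 3.1. *Circular response*

**Theorem 3.1** *Under assumptions i)–iv), with $\beta\ge1$,*

$$\mathcal R_n\lesssim A_n+B_n(\log n)^{\beta/2}+C_n,\qquad \mathcal R_n^*\lesssim A_n+B_n(\log n)^{\beta/2}+C_{n,\ell},$$

*where $\ell=\binom{d+\lceil\alpha\rceil-1}{d}$. These bounds are attained by the estimators of Section 2.2. If*

$$\alpha\le1,\qquad\text{or}\qquad\alpha\ge d/4,\qquad\text{or}\qquad\beta\le2,\tag{3}$$

*then $C_{n,\ell}$ can be replaced by $C_n$.*

*Proof.* See Appendix. ∎

Each of the three terms is necessary.

**Theorem 3.2** *Under assumptions i)–iv), with $\beta\ge1$, for every admissible $f_U$,*

$$\mathcal R_n\gtrsim A_n+B_n(\log n)^{-5\beta/2}+C_n .$$

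*Proof.* See Appendix. ∎

For a known design, or under (3), the minimax exponent is therefore determined. The bounds agree up to constants whenever $B_n=o(A_n+C_n)$. They also say when the mean direction matters.

**Corollary 3.3** *Under the same assumptions, put*

$$\alpha_*=\frac{d}{\min\{2\beta-1+\beta d/\gamma,\;\;4+4/\beta+2d/\gamma\}}.$$

*If $\alpha>\alpha_*$, then $\mathcal R_n\asymp A_n$, and also $\mathcal R_n^*\asymp A_n$ provided that (3) holds. If $\alpha<\alpha_*$, then $\mathcal R_n\gtrsim n^{\delta}A_n$ for some $\delta>0$.*

*Proof.* See Appendix. ∎

We do not determine the power of the logarithm in the middle term. Nor do we determine $\mathcal R_n^*$ in general when $1<\alpha<d/4$ and $\beta>2$, a case that requires $d\ge5$. The range $1<\alpha<d/4$ is also the difficult one for variance estimation in [9].

### 3.2. *Linear response*

The trigonometric construction also applies to ordinary regression.

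**Theorem 3.4** *Let $Y=\mu(U)+e$, with $1/L\le f_U\le L$ and $\mu\in H(\alpha,L)$. Let $e$ be independent of $U$, with mean zero, variance at most one, density $g$, and characteristic function $c_k$, $k\in\mathbb R$, satisfying $\int|k|^{2\beta}|c_k|^2\,\mathrm dk\le L^2$. Suppose that $\beta\ge1$ and that $L$ exceeds a constant depending on $\beta$. Then the risk bounds of Theorems 3.1 and 3.2, and Corollary 3.3, hold with $\gamma=\infty$ for the estimation of $g$ in $L^2(\mathbb R)$.*

*Proof.* See Appendix. ∎

## 4. Examples

Table 1 evaluates the threshold for one covariate, where (3) always holds.

*Table 1. The critical smoothness $\alpha_*$ of the mean direction when $d=1$.*

| | $\beta=1$ | $\beta=2$ | $\beta=3$ | $\beta=4$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| $\gamma=1$ | 1/2 | 1/5 | 3/22 | 1/7 | 1/6 |
| $\gamma=2$ | 2/3 | 1/4 | 3/19 | 1/6 | 1/5 |
| $\gamma=\infty$ | 1 | 1/3 | 1/5 | 1/5 | 1/4 |

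The entry $\beta=\gamma=2$ corresponds to the smoothness used in [1]. The shape can then be estimated with mean integrated squared error of order $n^{-2/3}$ as soon as $\alpha>1/4$. For $\alpha<1/4$ the best order is $n^{-4\alpha/(2\alpha+1)}$, up to logarithms.

The threshold is not monotone in $\beta$. A smoother shape is distorted less by regression errors, but it also has a faster benchmark $A_n$.

Next take a Lipschitz regression function and $\gamma=\infty$. For $\beta=2$ the risk has order $\max\{n^{-2/5},n^{-2/(d+2)}\}$, up to logarithms. So the restriction $d\le3$ found in [7] is, for our loss and class, shared by every estimator. For $\beta=4$ and $d=4$ the risk has order $n^{-4/9}$, as if the errors were observed, although even the squared regression error has order $n^{-1/3}$.

## Appendix

We begin with the upper bound. The reciprocal of the exponent in $C_{n,\ell}$ is

$$\frac1{\ell+1}\Big(2+\frac d\gamma\Big)+\frac{\ell}{\ell+1}\cdot\frac d{2\alpha}.\tag{4}$$

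If $\alpha=\gamma$, then $C_{n,\ell}\le A_n$ by (4), and $\rho^\beta\le\rho\lesssim A_n$. The replacement of $\alpha$ by $\gamma$ in Section 2.2 therefore costs nothing, and we assume $\alpha\le\gamma$. In particular, $m=re^{\mathrm i\mu}$ has bounded $\alpha$-Hölder norm.

We also have $\varepsilon\ge n^{-4\alpha/(4\alpha+d)}\gtrsim\rho^4$. The first inequality follows from $A_n\ge n^{-1/2}$ if $\alpha\ge d/4$, and from (4) otherwise. Together with the definitions, this gives $h/b\to0$ and

$$K\rho\le1,\qquad nb^d\ge K\varepsilon^{-2},\qquad n^{\ell+1}h^{d\ell}b^d\gtrsim\varepsilon^{-2},\qquad h^{2\alpha}\le\varepsilon,\qquad\rho^{\min(\beta,4)}\lesssim\varepsilon .\tag{5}$$

Consider the pilot. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ each of its cubes contains $\asymp n\rho_0^{d/\alpha}$ covariates and has a normalized Gram matrix bounded below. Taylor's formula and Hoeffding's inequality then give $\|\hat m-m\|_\infty\lesssim\rho_0$, again with probability $1-O(1/n)$. The criterion minimized by $\nu$ differs from $\|r(e^{\mathrm i\mu}-e^{\mathrm i\nu})\|_\infty$ by at most $2\|\hat m-m\|_\infty$. Hence

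$$r_0\|e^{\mathrm i\mu}-e^{\mathrm i\nu}\|_\infty\le\rho_0+4\|\hat m-m\|_\infty,$$

so that $\|\Delta\|_\infty\le\rho$ for a suitable $C_0$. We condition on a pilot with this property. In the next two lemmas and the proof of Theorem 3.1, $\|\cdot\|$ is the $\ell^2$ norm over $|k|\le K$.

**Lemma A.1** *Let $\pi$ be a probability measure on $W$ with $|N_0(\pi)^{-1}|\lesssim1$. Then $|\Lambda_j|\lesssim\rho^j$ and*

$$\big\|\big(p(u_0)^\top\Lambda(k)a_k(\pi)-c_k(u_0)\big)_k\big\|\lesssim\varepsilon,\qquad \big\|(k^ja_k(\pi))_k\big\|\lesssim1+K^j\varepsilon\quad(0\le j\le q).$$

*Proof.* Let $p^\top z_k$ be the least squares polynomial approximation to $c_k$ under Lebesgue measure on $W$. The vector $z_k$ is an average of $c_k(u)$ against bounded weights that do not depend on $k$. Thus *iii)* gives $|z_0|^2+\sum_k|k|^{2\beta}|z_k|^2\lesssim1$. The approximation reproduces polynomials, so *iv)* gives $\sup_{u\in W}\|c(u)-p(u)^\top z\|\lesssim\varepsilon$. By Minkowski's inequality,

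$$a_k(\pi)=\Gamma(k)z_k+E_k,\qquad \Gamma(k)=\int Pe^{\mathrm ik\Delta}\,\mathrm d\pi,\qquad\|E\|\lesssim\varepsilon .$$

Since $q\le\beta$, the second bound follows.

As $|N_j|\lesssim\rho^j$, recursion (1) gives $|\Lambda_j|\lesssim\rho^j$. Hence $|\Lambda(k)|\lesssim1$ for $|k|\le K$. The recursion also cancels the powers $k,\dots,k^q$ in the expansion of $\Lambda(k)\Gamma(k)$, so this product differs from the identity by $O((|k|\rho)^{q+1})$. Finally, $q+1\ge\min(\beta,4)$ and $|k|\rho\le1$, whence

$$\big\|\big((|k|\rho)^{q+1}z_k\big)_k\big\|\lesssim\rho^{\min(\beta,4)}\lesssim\varepsilon .$$

This proves the first bound. ∎

**Lemma A.2** *In Step 3, condition on the covariates if the design is unknown, and on $M$ if it is known. Outside an event of probability $O(\varepsilon^2)$, we have $|N_0^{-1}|\lesssim1$ and*

$$\mathrm E|\hat N_j-N_j|^2\lesssim\varepsilon^2\quad(j=1,2,3),\qquad \mathrm E\Big|\sum_{|k|\le K}x_k\{\tilde a_k-a_k(\pi)\}\Big|^2\lesssim\varepsilon^2\|x\|^2$$

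*for every fixed $x\in\mathbb C^{2K+1}$.*

*Proof.* Let $X,Y$ be bounded, with conditional means $\bar X(u),\bar Y(u)$ given $U=u$. For each design we first show that $M\gtrsim\varepsilon^{-2}$, $|N_0^{-1}|\lesssim1$, $\mathrm E\sup_W|\hat r-r|^2\lesssim\varepsilon^2$, and

$$\operatorname{Var}\mathbb B(X,Y)\lesssim\varepsilon^2,\qquad\Big|\mathrm E\,\mathbb B(X,Y)-\int\bar X\bar Y\,\mathrm d\pi\Big|\lesssim h^\alpha\|\bar X\|_\infty,\tag{6}$$

where the last bound requires $\bar Y$ to have bounded $\alpha$-Hölder norm.

*Unknown design.* Let $I_Q$ indicate that the cell $Q$, with centre $u_Q$, contains a block. Since $nh^d\le1$, we have $\mathrm EI_Q\asymp(nh^d)^{\ell+1}$. Put $M_0=n^{\ell+1}h^{d\ell}b^d$. Then $\mathrm EM$ and all eigenvalues of $\mathrm E\sum_QI_QP(u_Q)$ have order $M_0$.

Increasing functions of distinct multinomial counts are negatively correlated [17], and the entries of $P$ lie in $[0,1]$. So $M$ and the entries of $\sum_QI_QP(u_Q)$ have variance $O(M_0)$. By Chebyshev's inequality and (5), outside an event of probability $O(\varepsilon^2)$ we have $M\asymp M_0$, and $M^{-1}\sum_QI_QP(u_Q)$ is bounded below. Both $N_0$ and $M^{-1}\sum\bar p\bar p^\top$ differ from this matrix by $O(h/b)=o(1)$.

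Blocks are conditionally independent. Within a block,

$$\mathrm E\Big[-\sum_{i\ne j}v_iv_jX_iY_j\Big]=\sum_iv_i^2\bar X(U_i)\bar Y(U_i)-\Big(\sum_iv_i\bar X(U_i)\Big)\Big(\sum_jv_j\bar Y(U_j)\Big).$$

The contrast of an $\alpha$-Hölder function is $O(h^\alpha)$, which proves (6). Taking $X=e^{\mathrm i\Theta}$ and $Y=e^{-\mathrm i\Theta}$ shows that a block response has mean $\sum_iv_i^2r(U_i)^2+O(h^{2\alpha})$. By *iv)*, $r^2=p^\top\eta+O(\varepsilon)$ on $W$ for some $\eta$. The mean is therefore $\bar p^\top\eta+O(\varepsilon)$, and $\mathrm E|\hat\eta-\eta|^2\lesssim\varepsilon^2+1/M$. Since $r\ge r_0$, the bound for $\hat r$ follows.

*Known design.* Assumption *i)* gives $|N_0^{-1}|\lesssim1$. Chebyshev's inequality gives $M\gtrsim nb^d$ outside an event of probability $O(\varepsilon^2)$. Again by *i)*, $|\Pi(u,u')|\lesssim(b/h)^d$, and $\Pi(u,u')=0$ unless $u$ and $u'$ share a cell. In particular $\int|\Pi(u,u')|\,\pi(\mathrm du')\lesssim1$. The variance formula for U-statistics now gives

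$$\operatorname{Var}\mathbb B(X,Y)\lesssim\frac1M+\frac{(b/h)^d}{M^2}\lesssim\varepsilon^2 .$$

Moreover,

$$\mathrm E\,\mathbb B(X,Y)=\int\bar X\bar Y\,\mathrm d\pi-\int(\bar X-\Pi\bar X)(\bar Y-\Pi\bar Y)\,\mathrm d\pi,$$

which proves (6). For $X=pe^{\mathrm i\Theta}$ and $Y=e^{-\mathrm i\Theta}$, both factors in the last integral are $O(h^\alpha)$, by the choice of degree. Thus $\int pr^2\,\mathrm d\pi$ is estimated with mean squared error $O(\varepsilon^2)$. Together with $r^2=p^\top\eta+O(\varepsilon)$, this gives the bound for $\hat r$.

*Both designs.* The average $\mathbb A(X)$ has mean $\int\bar X\,\mathrm d\pi$ and variance at most $M^{-1}\sup_u\mathrm E[|X|^2\mid U=u]$. The conditional density of $R$ is bounded, by *iii)* and $\beta\ge1$. Parseval's identity, applied with $X=p\sum_kx_ke^{\mathrm ikR}$, therefore proves the last assertion of the lemma.

Suppose for the moment that (2) is computed with $r$ in place of $\hat r$. Then $\bar S=\sin\Delta$ has bounded $\alpha$-Hölder norm, $\bar T=1-\cos\Delta\le\rho^2$, and

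$$\Delta=\bar S+\tfrac13\bar S\bar T+O(\rho^4),\qquad\Delta^2=2\bar T+O(\rho^4),\qquad\Delta^3=2\bar S\bar T+O(\rho^4).$$

By (5) and (6), each statistic in (2) has variance $O(\varepsilon^2)$ and bias $O(\rho^4+\rho^2h^\alpha)=O(\varepsilon)$.

Restoring $\hat r$ changes these statistics by $O((1+V)\sup_W|\hat r-r|)$, where $V$ is the sum of the absolute coefficients in $\mathbb B$. For blocks, $V\le\ell+1$. For a known design, $V$ is the U-statistic with kernel $|\Pi|$, so $\mathrm EV\lesssim1$ and $\operatorname{Var}V\lesssim\varepsilon^2$. As $|\hat r-r|\le1$, the change has mean square $O(\varepsilon^2)$ in both cases. Clipping cannot increase the error, because the entries of $N_j$ lie in $[-\rho^j,\rho^j]$. ∎

**Proof of Theorem 3.1.** The loss is bounded, so events of probability $O(\varepsilon^2)$ may be discarded. Write $c=(c_k(u_0))_{|k|\le K}$.

Dividing $\hat a_k$ by $\lfloor n/3\rfloor\Pr(U\in W)$ leaves $\mathcal S$ unchanged. After this normalization, $\hat a_k$ is unbiased for $a_k(\pi_W)$, and

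$$\mathrm E\|\hat a-a(\pi_W)\|^2\lesssim K/(nb^d)\le\varepsilon^2.$$

With $\Lambda$ computed from $\pi_W$, the sequence $(p(u_0)^\top\Lambda(k)\hat a_k)_k$ belongs to $\mathcal S$. Lemma A.1 thus gives $\mathrm E\operatorname{dist}(c,\mathcal S)^2\lesssim\varepsilon^2$.

Now let $\Lambda$ and $a_k$ refer to the measure $\pi$ of Step 3, and decompose

$$\tilde c_k-c_k=\{p(u_0)^\top\Lambda(k)a_k-c_k\}+p(u_0)^\top\{\hat\Lambda(k)-\Lambda(k)\}a_k+p(u_0)^\top\hat\Lambda(k)(\tilde a_k-a_k).$$

The first term has norm $O(\varepsilon)$ by Lemma A.1. Put $\zeta=\sum_{j=1}^3|\hat N_j-N_j|$. By (1) and the clipping, $|\hat\Lambda_j|\lesssim\rho^j$ and $|\hat\Lambda_j-\Lambda_j|\lesssim\min(\zeta,\rho^j)$. The norm of the second term is therefore at most a constant times

$$\sum_{j\le q}\min(\zeta,\rho^j)(1+K^j\varepsilon)\lesssim\zeta+\varepsilon.$$

For the third term, take an orthonormal basis $(e^{(s)})$ of $\mathcal S$. It has boundedly many elements and does not depend on the third part of the sample. The projection of the third term onto $\mathcal S$ has norm at most a constant times

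$$\sum_s\sum_{j\le q}\Big|\sum_{|k|\le K}\overline{e^{(s)}_k}\,(k\rho)^j(\tilde a_k-a_k)\Big|.$$

Since $|k|\rho\le1$, this has mean square $O(\varepsilon^2)$ by Lemma A.2.

The error $\|\hat c-c\|$ is at most $\operatorname{dist}(c,\mathcal S)$ plus the norm of the projection of $\tilde c-c$. Hence $\mathrm E\|\hat c-c\|^2\lesssim\varepsilon^2$. The omitted frequencies contribute at most $L^2K^{-2\beta}\lesssim\varepsilon^2$, and the final projection does not increase the loss. As $\rho^\beta\lesssim B_n(\log n)^{\beta/2}$, both bounds follow.

It remains to consider (3). If $\alpha\le1$, then $\ell=1$. In general, (4) gives $C_{n,\ell}\le\max\{A_n,n^{-2\alpha/d}\}$. The last power is at most $A_n$ if $\alpha\ge d/4$, and at most $B_n$ if $\beta\le2$. ∎

For the lower bound we need a standard fact about cluster expansions [12]. We prove it by Dobrushin's induction [13].

In a finite grid of cubic cells, call two cells adjacent if they share a corner. Call a nonempty connected set of cells a *cluster*. Given real weights $w(X)$ on clusters and a set $\Omega$ of cells, put

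$$Z(\Omega;w)=\sum\prod_Xw(X),$$

where the sum is over families, including the empty one, of disjoint and mutually non-adjacent clusters in $\Omega$. Set $\kappa=9^d$, $D=2^{3^d}$ and $\delta_0=1/(4\kappa D)$. A walk around a spanning tree shows that at most $\kappa^s$ clusters of size $s$ contain a given cell.

**Lemma A.3** *If $|w(X)|,|w'(X)|\le\delta_0^{|X|}$ for all clusters $X$, then $Z(\Omega;w)$ and $Z(\Omega;w')$ are positive, and*

$$|\log Z(\Omega;w)-\log Z(\Omega;w')|\le\sum_{X\subset\Omega}D^{|X|}|w(X)-w'(X)| .$$

*Proof.* Let $X^+$ consist of $X$ and its neighbours, so that $|X^+|\le3^d|X|$. We show by induction on $|\Omega|$ that $Z(\Omega)\ge Z(\Omega\setminus Q)/2>0$ for each $Q\in\Omega$. We have

$$Z(\Omega)=Z(\Omega\setminus Q)+\sum_{Q\in X\subset\Omega}w(X)Z(\Omega\setminus X^+).$$

By induction, $0<Z(\Omega\setminus X^+)\le D^{|X|}Z(\Omega\setminus Q)$. The sum is thus at most $Z(\Omega\setminus Q)\sum_{s\ge1}4^{-s}$ in absolute value, which proves the claim. Consequently

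$$\frac{\partial\log Z(\Omega)}{\partial w(X)}=\frac{Z(\Omega\setminus X^+)}{Z(\Omega)}\in(0,D^{|X|}].$$

Integrate along the segment from $w$ to $w'$. ∎

**Proof of Theorem 3.2.** Fix $r_1\in(r_0,1/2)$ and put $g_0(\theta)=(1+2r_1\cos\theta)/(2\pi)$. The function $\lambda=\log g_0$ is analytic in a strip about the real axis, with $\lambda'$ and $\lambda''$ bounded there.

We use the following standard reduction [18, Chapter 2]. Suppose that the target is constant under each of two priors, and that the two resulting laws of the sample are within total variation distance $1/2$. Then $\mathcal R_n$ is at least a constant times the distance between the two targets.

*(a) The term $B_n$.* With a small constant $c_*$ and a large constant $C_*$, set

$$m=\lceil\log n\rceil,\quad h^{-1}=\lceil(n\log n)^{1/(2\alpha+d)}\rceil,\quad\sigma=c_*h^\alpha,\quad k=\lceil C_*m^2/\sigma\rceil,\quad\tau=c_*k^{-\beta}.$$

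Then $\tau\le\sigma$. For $t\in\mathbb R$, consider the shape

$$g^t(\theta)=g_0(\theta)\{1+\tau\cos(k\theta+t)\}.$$

It is a density with $c_1=r_1$, and it satisfies *iii)* for small $c_*$. Also,

$$\|g^0-g^\pi\|_2\asymp\tau\gtrsim B_n(\log n)^{-5\beta/2}.\tag{7}$$

Divide $I$ into cells of side $h$. Let $(\phi_j)$, indexed by the corners, be a smooth nonnegative partition of unity formed from translates of one bump at scale $h$. We choose it so that $\phi_j$ vanishes on cells not having $j$ as a corner. Put $\mu_\xi=\sigma\sum_j\xi_j\phi_j$. For small $c_*$, this belongs to $H(\alpha,L)$ whenever all $|\xi_j|\le1$.

Let the $\xi_j$ be independent, each distributed as the mean of $m+2$ independent uniform variables on $[-1,1]$. Their density $\varpi$ is $m$ times continuously differentiable. Differentiating $l$ of its convolution factors gives

$$\|\varpi^{(l)}\|_1\le(m+2)^l,\qquad l\le m.\tag{8}$$

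With probability tending to one, every cell contains at most $N=2Lnh^d$ covariates. Condition on such covariates, and note that $N\sigma^2\log n\le2Lc_*^2$. Under the shape $g^t$ and this prior, the density of the responses, divided by $\prod_ig_0(\Theta_i)$, is

$$Z_t=\mathrm E_\xi\prod_QF_Q(\xi)G_Q(\xi,t),$$

where

$$F_Q(\xi)=\prod_{U_i\in Q}\frac{g_0(\Theta_i-\mu_\xi(U_i))}{g_0(\Theta_i)},\qquad G_Q(\xi,t)=\prod_{U_i\in Q}\big[1+\tau\cos\{k(\Theta_i-\mu_\xi(U_i))+t\}\big].$$

Both factors depend on $\xi$ only through the corners of $Q$. We show in three steps that $Z_0/Z_\pi$ is close to one.

*Each cell contributes little.* Under any of the laws being mixed, $\mathrm E\lambda'(\Theta_i)=O(\sigma+\tau)$ and $|\mathrm Ee^{\mathrm ik\Theta_i}|=\tau/2$. By Hoeffding's inequality, the event $\mathcal E$ that

$$\Big|\sum_{U_i\in Q}\phi_j(U_i)\lambda'(\Theta_i)\Big|+\Big|\sum_{U_i\in Q}e^{\mathrm ik(\Theta_i-\mu_\xi(U_i))}\Big|\le C\big(N\sigma+\sqrt{N\log n}\big)$$

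for all $Q$, all $j$ and all $\|\xi\|_\infty\le1$ has probability tending to one, uniformly over these laws. To obtain uniformity in $\xi$, use a grid of mesh $n^{-2}$ in the $2^d$ relevant coordinates, since the Lipschitz constant is $O(Nk\sigma)=o(n^2)$. The constant $C$ does not depend on $c_*$ or $C_*$.

Let $\mathbf 1$ be the vector of ones. Expand $\lambda$ and $\log(1+x)$ to first order. On $\mathcal E$, for real $\|\xi\|_\infty\le1$, complex $|z|\le1$ and all real $t$, this gives

$$|\log F_Q(\xi+z\mathbf 1)|+|\log G_Q(\xi,t)|\le C'\big(N\sigma^2+\sigma\sqrt{N\log n}\big)\le C''c_* .$$

Fix $c_*$ so small that, for these arguments,

$$|F_Q(\xi+z\mathbf1)|\le2,\qquad G_Q(\xi,t)\le2,\qquad|F_Q(\xi)G_Q(\xi,t)-1|\le\delta_0 .\tag{9}$$

From now on the data lie in $\mathcal E$.

*A few cells do not reveal the phase.* Let $Y$ be a nonempty set of at most $m$ cells, and let $V$ be its set of corners, so that $|V|\le2^dm$. Put

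$$z_Y(t)=\int_{\mathbb R^V}\Psi(\xi)\prod_{Q\in Y}G_Q(\xi,t)\,\mathrm d\xi,\qquad\Psi(\xi)=\prod_{j\in V}\varpi(\xi_j)\prod_{Q\in Y}F_Q(\xi).$$

Since the $\phi_j$ sum to one,

$$G_Q(\xi,t)=G_Q\big(\xi-t(k\sigma)^{-1}\mathbf1,\,0\big).$$

Write $\partial$ for differentiation in the direction $\mathbf 1$. Differentiating $m$ times in $t$ and integrating by parts gives

$$z_Y^{(m)}(t)=(k\sigma)^{-m}\int\partial^m\Psi(\xi)\prod_{Q\in Y}G_Q(\xi,t)\,\mathrm d\xi .$$

The integrand is supported in $[-1,1]^V$. There, Cauchy's estimate and (9) give $|\partial^l\prod_{Q\in Y}F_Q|\le l!\,2^m\le m^l2^m$ for $l\le m$. By (8), $\|\partial^l\prod_{j\in V}\varpi(\xi_j)\|_1\le\{|V|(m+2)\}^l$. Leibniz's rule and (9) now yield

$$|z_Y^{(m)}(t)|\le\left[\frac{4\{|V|(m+2)+m\}}{k\sigma}\right]^m\le(C_d/C_*)^m,\qquad C_d=2^{d+4}.$$

The function $z_Y$ has period $2\pi$. Its $l$th Fourier coefficient, for $l\neq0$, is therefore at most $|l|^{-m}(C_d/C_*)^m$ in modulus. Summing over $l$,

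$$|z_Y(0)-z_Y(\pi)|\le7(C_d/C_*)^m.\tag{10}$$

*Passing to all cells.* For a cluster $X$, put

$$w_t(X)=\mathrm E_\xi\prod_{Q\in X}(F_QG_Q-1)=\sum_{Y\subset X}(-1)^{|X\setminus Y|}z_Y(t),\qquad z_\emptyset=1 .$$

Non-adjacent clusters involve independent coordinates of $\xi$. Expanding $\prod_Q\{1+(F_QG_Q-1)\}$ thus shows that $Z_t=Z(\Omega;w_t)$, where $\Omega$ is the whole grid. This grid has at most $n$ cells, and $|w_t(X)|\le\delta_0^{|X|}$ by (9). Apply Lemma A.3, using (10) for clusters of size at most $m$:

$$|\log(Z_0/Z_\pi)|\le7n(C_d/C_*)^m\sum_{s\le m}(2\kappa D)^s+2n\sum_{s>m}4^{-s}.$$

With $C_*=8\kappa DC_d$, the right side is at most $15n4^{-m}$, which tends to zero. The total variation distance between the two mixtures therefore tends to zero, and (7) gives the bound.

For the other two terms, let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put $\chi_b(u)=\chi((u-u_0)/b)$. When $\gamma=\infty$, take $b=1$ and $\chi_b\equiv1$.

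*(b) The term $C_n$.* If $\gamma<2\alpha$, then $C_n\le A_n$ and part (c) suffices. Otherwise, as in the variance lower bounds of [8] and [10], we disguise a random mean as extra dispersion. Put $b=C_n^{1/\gamma}$, $h^{-1}=\lceil C_n^{-1/(2\alpha)}\rceil$ and $\sigma=c_*C_n^{1/2}$, so that $h\le b$.

For each cell $Q$ of side $h$, let $\psi_Q$ be a smooth bump at scale $h$, equal to one on $Q$ and vanishing outside $Q$ and its neighbours. With independent $\eta_Q$ uniform on $[0,2\pi]$, define

$$\mu_\eta(u)=\sigma\chi_b(u)\cos\Big(\sum_Q\eta_Q\psi_Q(u)\Big).$$

Its derivatives of order $j$ are $O(\sigma h^{-j})$, so $\mu_\eta\in H(\alpha,L)$ for small $c_*$. At each $u$, the argument of the cosine is exactly uniform modulo $2\pi$. Hence, with $J_0$ the Bessel function,

$$g_1(\theta\mid u):=\mathrm E_\eta\, g_0(\theta-\mu_\eta(u))=\frac{1+2r_1J_0(\sigma\chi_b(u))\cos\theta}{2\pi}.$$

The derivatives of $J_0(\sigma\chi_b)$ of order $j\ge1$ are $O(\sigma^2b^{-j})$. So $g_1$ is an admissible shape for small $c_*$, and $\|g_1(\cdot\mid u_0)-g_0\|_2\asymp\sigma^2\asymp C_n$.

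Compare the pair $(0,g_1)$ with the mixture of the pairs $(\mu_\eta,g_0)$. One plus the chi-squared divergence of the mixture equals $\mathrm E(1+\sum_Q\zeta_Q)^n$, where $\eta'$ is an independent copy of $\eta$ and

$$\zeta_Q=\int_Q\int\frac{\{g_0(\theta-\mu_\eta)-g_1\}\{g_0(\theta-\mu_{\eta'})-g_1\}}{g_1}\,\mathrm d\theta\,f_U(u)\,\mathrm du .$$

Each $\zeta_Q$ has mean zero and is $O(\sigma^2h^d)$. Only $O((b/h)^d)$ of them are nonzero. They split into $3^d$ classes, within each of which they are independent. Since $1+\sum_Q\zeta_Q\ge0$, Hölder's inequality and Hoeffding's lemma give

$$\mathrm E\Big(1+\sum_Q\zeta_Q\Big)^n\le\mathrm E\exp\Big(n\sum_Q\zeta_Q\Big)\le\exp(Cn^2\sigma^4h^db^d)\le\exp(Cc_*^4).$$

For small $c_*$ the total variation distance is at most $1/2$, so $\mathcal R_n\gtrsim C_n$.

*(c) The term $A_n$.* This bound is of a standard kind; compare [4]. Take $\mu=0$, $b=A_n^{1/\gamma}$, $K=\lceil A_n^{-1/\beta}\rceil$ and $\tau=c_*A_nK^{-1/2}$. For $\omega\in\{-1,1\}^K$, put

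$$g_\omega(\theta\mid u)=g_0(\theta)\Big\{1+\tau\chi_b(u)\sum_{l=1}^K\omega_l\cos(3l\theta)\Big\}.$$

The $K$ perturbations have disjoint spectra that avoid $0$ and $\pm1$, and $\tau K\to0$. For small $c_*$, all the $g_\omega$ are admissible. Changing one sign gives a Kullback–Leibler divergence $O(nb^d\tau^2)=O(c_*^2)$ between the sample laws. Assouad's lemma [18] yields $\mathcal R_n^2\gtrsim K\tau^2\asymp A_n^2$. ∎

**Proof of Corollary 3.3.** Comparing exponents, $B_n=o(A_n)$ exactly when $d/\alpha<2\beta-1+\beta d/\gamma$. Likewise, $C_n=o(A_n)$ exactly when $d/\alpha<4+4/\beta+2d/\gamma$. A strict inequality in either direction makes the corresponding ratio a nonzero power of $n$, which absorbs the logarithms. Now apply Theorems 3.1 and 3.2. ∎

**Proof of Theorem 3.4.** *Upper bounds.* The variance bound gives $|c_1|\ge1/2$. Step 1, applied to $e^{\mathrm iY}$, therefore yields a pilot $\nu$ for $\mu+\arg c_1$. On the event $\|\Delta\|_\infty\le\rho$, continuity shows that

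$$R=Y-\nu(U)=e+z+\Delta(U)$$

for a real constant $z$ with $\mathrm Ee^{\mathrm i(e+z)}=|c_1|$. The density of $e+z$ satisfies the same Sobolev bound as $g$, and its $L^2$ and uniform norms are bounded.

Run Steps 2–4 with $p=1$, with $Y$ in place of $\Theta$, and with $k$ ranging over the interval $[-K,K]$. Make the final projection onto an $L^2$ ball about zero that contains the class. Lemmas A.1 and A.2 and the proof of Theorem 3.1 use only Parseval's identity and estimates valid for all real $k$. With integrals in place of sums, they show that the density of $e+z$ is estimated with risk $O(\varepsilon)$.

Next, $\mathbb A(R)$ has mean $z+N_1$ and variance $O(1/M)$. By Lemma A.2, $\hat z=\mathbb A(R)-\hat N_1$ satisfies $\mathrm E(\hat z-z)^2\lesssim\varepsilon^2$ outside the discarded events. Translate the estimate by $-\hat z$. Since $\|g'\|_2\lesssim1$, this adds $O(|\hat z-z|)$ to the error.

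*Lower bounds.* Let $g_0$ be the convolution of the densities proportional to $(\sin x/x)^4$ and $(1+x^2)^{-2}$, rescaled to have variance $1/2$. Because of the first factor, its characteristic function vanishes outside some interval $[-a,a]$. Because of the second, it is analytic in a strip, where $|g_0^{(l)}(x+\mathrm iy)|\lesssim g_0(x)$ for $l\le2$. In a narrower strip, $\log g_0$ is thus analytic with bounded first and second derivatives. Take $L$ to be at least twice the Sobolev norm of $g_0$.

Multiplication by $1+\tau\cos(k\theta+t)$, with $k>a$, preserves the mass, mean and variance of $g_0$. It adds $O(\tau k^\beta)$ to the Sobolev norm, and the resulting characteristic function has modulus $\tau/2$ at $k$. Part (a) of the proof of Theorem 3.2 therefore applies unchanged. So does part (c), with the frequencies $3al$ in place of $3l$.

In part (b), $g_1=\mathrm E_\eta\, g_0(\cdot-\mu_\eta(u))$ does not depend on $u$. Its characteristic function is that of $g_0$ multiplied by $J_0(\sigma k)$. Hence $g_1$ is admissible and $\|g_1-g_0\|_2\asymp\sigma^2$. Finally, $g_1\asymp g_0$ and $|g_0(\cdot-\mu_\eta)-g_1|\lesssim\sigma g_0$, so the bound on $\zeta_Q$ is the same. ∎
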